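\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\!\top}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Orb}{\mathsf{Orbit}}

\begin{document}
\title{Beyond MAX-VAR, Federated Generalized Canonical Correlation Analysis Can Cost as Much as Sharing the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized canonical correlation analysis (GCCA) has five classical criteria. When the views of $J$ entities are held by different nodes, the maximum variance (MAX-VAR) criterion can be optimized with a number of bits that is nearly linear in $J$. This paper shows that the choice of criterion decides whether such savings exist. For the sum-of-correlations (SUMCOR) criterion with three views and $O(\log^2J)$ components, every protocol that reaches inverse polylogarithmic accuracy must exchange $\Omega(J^2/\log^4J)$ bits. Up to logarithmic factors, this is the cost of uploading the views. The bound is unconditional, and it allows any randomization, encoding, number of rounds and amount of local computation. With one component and $O(\log^2J)$ views, the same bound holds for SUMCOR, SSQCOR and GENVAR, so exactly two of the five criteria are cheap to federate. For $I$ views and accuracy $\varepsilon$, in an explicit range, one SUMCOR component costs $J\varepsilon^{-\Theta(I)}$ bits until the cost approaches that of uploading. The proofs rest on a contraction inequality for Fisher information under partially known random rotations.
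\end{abstract}

\section{Introduction}
\emph{Canonical correlation analysis} (CCA) looks for maximally correlated linear features in two views of the same entities. With three or more views, the pairwise correlations can be aggregated in several inequivalent ways. Kettenring \cite{kett} studied five: SUMCOR, MAX-VAR, SSQCOR, MIN-VAR and GENVAR. They are the standard formulations of \emph{generalized CCA} (GCCA).

In the federated setting, every view stays at its own node. A view of $J$ entities may have as many as $J$ independent features, so moving it costs on the order of $J^2$ numbers. Shrestha and Fu \cite{sf} designed a MAX-VAR method that exchanges only quantized $J\times K$ representations, where $K$ is the number of components. Distributed SUMCOR methods with messages of a similar size also exist \cite{fu19,kan}, but they do not guarantee global optimality.

\noindent\textbf{The Challenge of Other Criteria.}
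The choice of MAX-VAR in \cite{sf} is motivated by computation: it is an eigenproblem, whereas SUMCOR is NP-hard \cite{rup}. This says nothing about communication. The hard instances of \cite{rup} have one feature per view, so each node could upload its whole view as one vector. It remained possible that better compression, more interaction or a stronger server would bring the savings of \cite{sf} to every criterion. We prove that they cannot.

\noindent\textbf{Contributions.} The results are as follows.

\noindent$\bullet$ \textbf{A Raw-Data Barrier.}
SUMCOR with three views and $O(\log^2J)$ components requires $\Omega(J^2/\log^4J)$ bits at inverse polylogarithmic accuracy. So do SUMCOR, SSQCOR and GENVAR with one component and $O(\log^2J)$ views (Theorem~\ref{thm:raw}). At that accuracy, MAX-VAR, MIN-VAR and two-view SUMCOR need only $J\,\mathrm{polylog}(J)$ bits.

\noindent$\bullet$ \textbf{Exponential Growth.}
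Before it reaches this barrier, the number of bits per entity grows exponentially in the number of views or components (Theorem~\ref{thm:exp}). For one SUMCOR component, the exponent is optimal up to a constant factor.

\noindent$\bullet$ \textbf{A Lower Bound Technique.}
Both theorems follow from a quadratic two-party lower bound for deciding whether two finite orbits on the sphere nearly meet (Theorem~\ref{thm:orbit}). That problem has a constant gap, so its hardness does not come from numerical precision.

\noindent\textbf{Related Work.}
We know of no earlier communication separation between GCCA criteria. For approximate distributed optimization, the bit lower bound of \cite{ak} is nearly linear in the dimension; see also \cite{ghad}. Quadratic bounds are known for exact linear systems \cite{vww}, and for approximate problems under one-round or one-way communication \cite{as,dks}. Dudeja and Hsu \cite{dh} prove bounds for a higher-order CCA model in which the samples, rather than the views, are distributed.

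Our proof uses the corruption method \cite{razb}. In showing that large sets mix, it is closest in spirit to Klartag and Regev \cite{kr} and to Gowers and Viola \cite{gv}. It borrows the projection identity for scores \cite{blach}, Pauli averaging \cite{amtw}, backward conditioning on block sources \cite{nz}, and the removal of a small low-entropy part of a source \cite{glmwz}. The reduction to GCCA keeps one vector per step of a computation, as in Kitaev's construction \cite{ksv}.

\noindent\textbf{Notation.}
We write $[I]=\{1,\dots,I\}$, and $\log$ has base two. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\rm F}$ is the Frobenius norm, which is used for distances. The range of $X$ is $\mathcal R(X)$, and $P_S$ is the orthogonal projector onto $S$. The orthogonal group is $\mathbb O(n)$. The set of matrices with $K$ orthonormal columns is $\St$, with the number of rows given by the context. Spheres, orthogonal groups and finite sets carry their uniform probability measures. Densities and the relative entropy $\KL(\cdot)$, in nats, refer to these measures. The gradient $\nabla$ is taken along the sphere.

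\section{Background}
\subsection{Classical GCCA Criteria}
Node $i\in[I]$ holds a view $X_i\in\R^{J\times N_i}$ of rank at least $K$. It must choose $Q_i$ such that $Z_i=X_iQ_i\in\St$. All criteria are written here as maximization problems. The SUMCOR objective is
\begin{equation}
\sum_{i<j}\Tr(Z_i^\T Z_j).
\end{equation}
For $K=1$, let $R=[Z_i^\T Z_j]_{i,j}$ be the correlation matrix. The other four objectives are
\[
\underbrace{\textstyle\sum_{i<j}R_{ij}^2}_{\text{SSQCOR}},\qquad
\underbrace{-\det R}_{\text{GENVAR}},\qquad
\underbrace{\lambda_{\max}(R)}_{\text{MAX-VAR}},\qquad
\underbrace{-\lambda_{\min}(R)}_{\text{MIN-VAR}}.
\]
For general $K$, the MAX-VAR problem of \cite{sf} amounts to maximizing $\Tr(G^\T\sum_iP_iG)$ over $G\in\St$, where $P_i=P_{\mathcal R(X_i)}$.

\subsection{Federated Protocols and Their Cost}
\begin{definition}[Protocol]
The nodes and a server send bits in any adaptive order. Each bit is a measurable function of the sender's data, the earlier bits and shared randomness, and everyone sees it. The \emph{cost} is the worst-case total number of bits. The protocol has \emph{accuracy} $\varepsilon$ if, on every input, with probability at least $2/3$, the nodes end with feasible outputs whose objective is within $\varepsilon$ of the optimum.
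\end{definition}

Local computation is free, a broadcast is counted once, and the outputs need not be transmitted. Every criterion can be solved with $O(IJ^2\log(IJ/\varepsilon))$ bits by uploading rounded orthonormal bases of the views. The spectral criteria are far cheaper.

\begin{fact}[Cheap Criteria]\label{fact:cheap}
MAX-VAR, MIN-VAR with $K=1$, and SUMCOR with $I=2$ have protocols of accuracy $\varepsilon$ and cost $J\cdot\poly(I,K,1/\varepsilon,\log J)$.
\end{fact}

This is the standard gap-free analysis of subspace iteration \cite{mm}, which Appendix~\ref{app:facts} recalls. Our lower bounds concern two settings, each with a size parameter $m$:
\begin{itemize}
\item[(H1)] $K=1$, $I=m$, and the criterion is SUMCOR, SSQCOR or GENVAR.
\item[(H2)] $I=3$, $K=m$, and the criterion is SUMCOR.
\end{itemize}

\section{Proposed Approach}
We first construct a hard two-party problem and then encode it in the views.

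\subsection{The Orbit Problem}
Let $n$ be a power of two, and index the coordinates of $\R^n$ by bit strings. Let $\mathcal P_n$ consist of the $n^2$ real Pauli matrices $e_j\mapsto(-1)^{a\cdot j}e_{j\oplus a'}$. Averaging over $a$ removes off-diagonal entries, and averaging over $a'$ equalizes the diagonal. Hence a uniform $\sigma\in\mathcal P_n$ satisfies
\begin{equation}\label{eq:pauli}
\E\,[\sigma vv^\T\sigma^\T]=\frac{\|v\|^2}{n}\,\Id\qquad\text{for all }v\in\R^n.
\end{equation}
For $A=(A_1,\dots,A_k)\in\mathbb O(n)^k$ and a word $w=(\sigma_1,\dots,\sigma_k)\in\mathcal P_n^k$, put
\[
A_w=A_k\sigma_k\cdots A_1\sigma_1 .
\]
The \emph{orbit} of $A$ is the set of all vectors $A_we_1$, where $e_1$ is the first basis vector.

\begin{definition}[Orbit Problem]
In $\Orb(n,k,b)$, Alice holds $A^1,\dots,A^b\in\mathbb O(n)^k$ and Bob holds $B^1,\dots,B^b\in\mathbb O(n)^k$. With probability at least $2/3$, they must distinguish
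\begin{align*}
\text{YES:}&\quad\langle A^\beta_we_1,B^\beta_{w'}e_1\rangle\ge1-4/n\ \text{ for some }\beta,w,w';\\
\text{NO:}&\quad|\langle A^\beta_we_1,B^\beta_{w'}e_1\rangle|\le1/2\ \text{ for all }\beta,w,w'.
\end{align*}
\end{definition}

\subsection{Mixing under Partial Knowledge}
A short transcript leaves each matrix only partly known. The first lemma says that such a matrix erases most of a tangent vector, even when the image of its base point is revealed.

\begin{lemma}[One-Layer Contraction]\label{lem:layer}
Let $n\ge4$ and $D>0$, and let the law of $A\in\mathbb O(n)$ have relative entropy at most $D$. For a unit vector $x$ and $v\perp x$, define $\psi(x,v)=\E\,\|\E[Av\mid Ax]\|^2$. Then
\[
\E_{\sigma\in\mathcal P_n}\,\psi(\sigma x,\sigma v)\le\frac{12\sqrt D}{n}\,\|v\|^2 .
\]
\end{lemma}

We apply this with $v$ equal to a score, that is, the gradient of a log-density. Let $\varphi(u)\propto\exp(n^3\langle u,e_1\rangle)$ be a probability density on the unit sphere. It is sharply concentrated at $e_1$, so
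\[
\varphi_A(z)=\E_w\,\varphi(A_w^\T z)
\]
is the density of a slightly blurred random point of the orbit. Set
\[
D_0=10^{-4}\,n^{2-12/k}.
\]

\begin{lemma}[Orbit Mixing]\label{lem:mix}
Let $k\ge24$, and let $n$ exceed an absolute constant. If $A\in\mathbb O(n)^k$ has a density bounded by $e^{D_0}$, then $f=\E\,\varphi_A$ satisfies $\int|f-1|\le5/\sqrt{n-1}$.
\end{lemma}

The matrices $A_1,\dots,A_k$ may be dependent, which allows one party to hold all of them. After a short transcript, each blurred orbit is therefore still nearly uniform on average, and the transcript cannot rule out a meeting.

\begin{theorem}(Hardness of the Orbit Problem)\label{thm:orbit}
Let $n$ exceed an absolute constant, $24\le k\le\sqrt n$ and $b\le e^{n/16}$. Then $\Orb(n,k,b)$ requires at least $10^{-9}\,b\,n^{2-12/k}$ bits.
\end{theorem}

The two lemmas and Theorem~\ref{thm:orbit} are proved in Appendix~\ref{app:orbit}.

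\subsection{From Orbits to Views}
If $n=2^{rs}$, a Pauli matrix is a tensor product of $r$ factors, each with $q=4^s$ possible values. A pair of words is thus a sequence of $L=2kr$ choices among $q$ options. A few views can enforce one such choice at accuracy $1/\poly(Lq)$. The dimension $n=q^{r/2}$ can then be exponentially large in the number of views.

\begin{lemma}[Embedding]\label{lem:embed}
There are absolute constants $C_0,C_1\ge1$ with the following property. Let $n=2^{rs}$, $q=4^s$, $k\ge24$ and $L=2kr$, and suppose that
\[
n\ge L^3,\qquad 7L+2\le m\le8L,\qquad J\ge C_1Lqnb,\qquad\varepsilon\le(mq)^{-C_0}.
\]
In each of (H1) and (H2), a protocol of accuracy $\varepsilon$ and cost $T$ yields a protocol for $\Orb(n,k,b)$ of cost $T+O(mJ\log J)$.
\end{lemma}

The proof is in Appendix~\ref{app:embed}.

\section{Communication Analysis}
Fix the absolute constant $C=3C_0$.

\subsection{The Raw-Data Barrier}
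\begin{theorem}(Raw-Data Barrier)\label{thm:raw}
Let $J$ be sufficiently large, $m=\lceil15\log^2J\rceil$ and $\varepsilon\le(\log J)^{-C}$. In each of (H1) and (H2), every protocol of accuracy $\varepsilon$ has cost
\[
\Omega\big(J^2/\log^4J\big).
\]
\end{theorem}

At $\varepsilon=(\log J)^{-C}$, uploading costs $J^2\,\mathrm{polylog}(J)$ bits, and the protocols of Fact~\ref{fact:cheap} cost $J\,\mathrm{polylog}(J)$. The theorem is therefore tight up to logarithmic factors. It separates MAX-VAR and MIN-VAR from the other three criteria, and it separates two SUMCOR views from three.

The hard views have orthonormal columns. They can be rounded to $O(\log J)$ bits per entry without closing the gap in the reduction. They can also be centered, by mapping $\R^J$ isometrically into $\mathbf 1^\perp\subset\R^{J+1}$. Finally, the proof counts only the bits that cross between two groups of nodes, so it applies when two organizations own all the views.

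\subsection{Exponential Growth in the Number of Views or Components}
\begin{theorem}(Exponential Growth)\label{thm:exp}
For every $\eta\in(0,1)$ there are $c>0$ and $m_0$ such that the following holds. Let $m_0\le m\le\log J$ and $\varepsilon\le(\log J)^{-C}$. In each of (H1) and (H2), every protocol of accuracy $\varepsilon$ has cost at least
\[
J\cdot\min\{J^{1-\eta},\ \varepsilon^{-cm}\}.
\]
\end{theorem}

Theorems~\ref{thm:raw} and \ref{thm:exp} are proved in Appendix~\ref{app:main}. Theorem~\ref{thm:exp} applies to fixed $m$. Taking $\varepsilon=J^{-1/(cm)}$ with $m$ large rules out every cost bound of the form $g(I,K)\,J^{2-\Omega(1)}\,\poly(1/\varepsilon)$, whatever the function $g$.

The next fact shows that the exponent has the right order for one SUMCOR component.

\begin{fact}[Matching Exponent]\label{fact:upper}
For $\varepsilon\le1/2$, SUMCOR with $K=1$ has a protocol of accuracy $\varepsilon$ and cost $J\,(I\log J/\varepsilon)^{O(I)}$.
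\end{fact}

The proof, in Appendix~\ref{app:facts}, uses the known principle that a few quadratic forms can be studied through their linear combinations \cite{barv,al}. In the range of Theorem~\ref{thm:exp}, and as long as $\varepsilon^{-cI}\le J^{1-\eta}$, the optimal cost of one SUMCOR component is thus $J\varepsilon^{-\Theta(I)}$.

\section{Conclusion}
The use of MAX-VAR in federated GCCA has a justification that is independent of running time. In the worst case, no protocol for SUMCOR, SSQCOR or GENVAR saves more than logarithmic factors over sharing the data. For SUMCOR this happens with three views. The results are asymptotic, their constants are large, and they do not exclude cheap protocols under statistical assumptions. We leave open whether the barrier persists at constant relative accuracy. We also leave open the exact exponents for SSQCOR, for GENVAR and in setting (H2).

\appendices
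\section{Proofs of Lemmas \ref{lem:layer}--\ref{lem:mix} and Theorem \ref{thm:orbit}}\label{app:orbit}
A uniform unit vector $u\in\R^d$ satisfies
\begin{equation}\label{eq:subg}
\E\,e^{\langle t,u\rangle}\le e^{\|t\|^2/(2d)}.
\end{equation}
By the Donsker--Varadhan inequality, a law on this sphere with mean $\bar u$ therefore has relative entropy at least $d\|\bar u\|^2/2$. We also use that a subset of the unit ball of $\R^d$ has a $\delta$-net of size at most $(3/\delta)^d$ for $\delta\le1$.

\subsection{Proof of Lemma \ref{lem:layer}}
Since $\psi(x,v)\le\|v\|^2$, we may assume $D\le n^2/64$. For a subspace $S$, let $h(S)$ be the relative entropy of the law of the restriction $A|_S$ with respect to its law for a uniform matrix. The function $h$ is monotone and at most $D$.

Start from $S=\{0\}$. As long as adding at most two dimensions can raise $h$ by more than $\sqrt D$, add them. This stops at a subspace with $\dim S\le2\sqrt D\le n/4$.

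Fix any unit $x$ and $v\perp x$. Let $S_x=S+\R x$, and write $v=v'+v''$ with $v'\in S_x$ and $v''\perp S_x$. Jensen's inequality and $Av''\perp AS_x$ give
\[
\psi(x,v)\le\E\,\big\|\E[Av\mid A|_{S_x}]\big\|^2=\|v'\|^2+\E\,\big\|\E[Av''\mid A|_{S_x}]\big\|^2 .
\]
Suppose $v''\ne0$. For a uniform matrix, given $A|_{S_x}$, the vector $Av''/\|v''\|$ is uniform on the sphere of a space of dimension at least $n/2$. By the chain rule, its actual conditional law has expected relative entropy $h(S_x+\R v)-h(S_x)\le\sqrt D$. The last term above is thus at most $4\sqrt D\|v\|^2/n$.

Next we claim that
\[
\|v'\|^2\le2\|P_Sv\|^2+2\|v\|^2\|P_Sx\|^2 .
\]
This is clear if $\|P_Sx\|^2\ge1/2$. Otherwise, $v\perp x$ gives
\[
\|v'\|^2=\|P_Sv\|^2+\frac{\langle P_Sv,P_Sx\rangle^2}{1-\|P_Sx\|^2}\le2\|P_Sv\|^2 .
\]
The subspace $S$ does not depend on $(x,v)$. Apply both estimates to $(\sigma x,\sigma v)$ and average using \eqref{eq:pauli}. The result is at most $(4\dim S+4\sqrt D)\|v\|^2/n\le12\sqrt D\|v\|^2/n$. \hfill$\square$

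\subsection{Proof of Lemma \ref{lem:mix}}
The cap of radius $n^{-3/2}$ around $e_1$ has measure at least $(3n^{3/2})^{-n}$. On this cap, $\varphi\ge e^{-1}\max\varphi$. For large $n$, it follows that
\begin{equation}\label{eq:phi}
\max\varphi\le n^{2n},\qquad
\Pr_{u\sim\varphi}\big[\langle u,e_1\rangle<1-1/n\big]\le n^{2n}e^{-n^2}.
\end{equation}

Draw $A$, a uniform word $w$ and $x_0\sim\varphi$ independently. Let $v_0=\nabla\ln\varphi(x_0)$. For $0\le\ell\le k$, define
\[
T_\ell=A_\ell\sigma_\ell\cdots A_1\sigma_1,\quad x_\ell=T_\ell x_0,\quad
\mathcal H_\ell=(A_{\ell+1},\dots,A_k,x_\ell),\quad v_\ell=\E[T_\ell v_0\mid\mathcal H_\ell].
\]
Then $v_\ell\perp x_\ell$ and $\|v_\ell\|\le n^3$. The variable $\mathcal H_\ell$ is a function of $(\mathcal H_{\ell-1},\sigma_\ell)$, and $\sigma_\ell$ is independent of $(\mathcal H_{\ell-1},T_{\ell-1}v_0)$. The tower property yields
\begin{equation}\label{eq:tower}
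v_\ell=\E[A_\ell\sigma_\ell v_{\ell-1}\mid\mathcal H_\ell].
\end{equation}

The vector $v_{\ell-1}$ may depend on $A_\ell$, and we limit this dependence by rounding. Fix a $1$-net of the ball of radius $n^3$ with at most $n^{4n}$ points. Let $\bar v$ be a net point nearest to $v_{\ell-1}$, and let $\hat v$ be the projection of $\bar v$ onto $x_{\ell-1}^\perp$. Then $\|\hat v-v_{\ell-1}\|\le1$ and $\|\hat v\|\le n^3$. Put
\[
\mathcal G=(A_{\ell+1},\dots,A_k,x_{\ell-1},\bar v).
\]
By \eqref{eq:phi}, the joint density of $(A_\ell,\mathcal G)$ is at most $e^{D_0}n^{2n}n^{4n}$. The marginal density of $\mathcal G$ is below $e^{-n}$ with probability at most $e^{-n}$. Outside this event, the conditional density of $A_\ell$ is at most $e^{D_0+n}n^{6n}\le e^{2D_0}$, because $D_0\ge10^{-4}n^{3/2}$.

Lemma~\ref{lem:layer} applies to these conditional laws with the factor
\[
\theta=12\sqrt{2D_0}/n\le n^{-6/k}/4 .
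\]
Indeed, $\mathcal G$ determines $x_{\ell-1}$ and $\hat v$, and $\sigma_\ell$ is independent of $(A_\ell,\mathcal G)$. Since $(\mathcal G,\sigma_\ell,x_\ell)$ determines $\mathcal H_\ell$, Jensen's inequality gives
\[
\E\,\|\E[A_\ell\sigma_\ell\hat v\mid\mathcal H_\ell]\|^2
\le\E\,\|\E[A_\ell\sigma_\ell\hat v\mid\mathcal G,\sigma_\ell,A_\ell\sigma_\ell x_{\ell-1}]\|^2
\le\theta\,\E\|\hat v\|^2+n^6e^{-n}.
\]
Let $a_\ell=(\E\|v_\ell\|^2)^{1/2}$. By \eqref{eq:tower},
\[
a_\ell\le\sqrt\theta\,(a_{\ell-1}+1)+n^3e^{-n/2}+1\le\sqrt\theta\,a_{\ell-1}+2 .
\]
Hence $a_k\le\theta^{k/2}n^3+4\le5$.

The density of $x_k$ is $f(z)=\E\,\varphi(T_k^\T z)$, and $\nabla f(z)=\E\,[T_k\nabla\varphi(T_k^\T z)]$. Bayes' rule shows that $v_k=\nabla\ln f(x_k)$. The Fisher information $\int\|\nabla f\|^2/f$ is therefore at most $25$. The Poincar\'e inequality $\mathrm{Var}(g)\le\int\|\nabla g\|^2/(n-1)$ on the sphere now gives
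\[
\int|f-1|\le\|\sqrt f-1\|_{L^2}\|\sqrt f+1\|_{L^2}=2\sqrt{\mathrm{Var}(\sqrt f)}\le\frac5{\sqrt{n-1}} .
\]
This proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:orbit}}
Let $\mu_0$ be the uniform distribution on inputs. By \eqref{eq:subg}, it gives a NO instance except with probability $2bn^{4k}e^{-n/8}=o(1)$.

Let $\mathcal L(A,B)=\int\varphi_A\varphi_B$, and let $\mu_1$ have density $b^{-1}\sum_\beta\mathcal L(A^\beta,B^\beta)$. To interpret $\mu_1$, draw the inputs, $\beta,w,w'$ and a unit vector $z$ uniformly. The vectors $u=(A_w^\beta)^\T z$ and $u'=(B_{w'}^\beta)^\T z$ are independent and uniform. Reweighting by $\varphi(u)\varphi(u')$ thus gives a probability measure, and its input marginal is $\mu_1$. Under this measure, \eqref{eq:phi} places both $u$ and $u'$ within $\sqrt{2/n}$ of $e_1$ with probability $1-o(1)$. In that event, $A_w^\beta e_1$ and $B_{w'}^\beta e_1$ are within $\sqrt{2/n}$ of $z$, so the instance is YES.

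Suppose that a protocol has cost $T\le10^{-5}bD_0$, and fix its random coins. The inputs that lead to a transcript $\pi$ form a product of a set for Alice and a set for Bob. Under $\mu_0$ conditioned on $\pi$, the tuples $A^\beta$ and $B^\beta$ are therefore independent. Call their laws $\nu_\beta$ and $\nu'_\beta$. Superadditivity of relative entropy gives
\[
\sum_\beta\big(\KL(\nu_\beta)+\KL(\nu'_\beta)\big)\le\ln\frac1{\mu_0(\pi)} .
\]
The right side has mean at most $T$ under $\mu_0$. For $\pi\sim\mu_0$ and uniform $\beta$, both relative entropies are thus at most $10^{-3}D_0$ with probability at least $0.99$.

Fix such a pair $(\pi,\beta)$, and let $p$ be the density of $\nu_\beta$. Since $\int p(\ln p)_+\le\KL(\nu_\beta)+1$, the set $\{p>e^{D_0/2}\}$ has $\nu_\beta$-measure at most $0.01$. Conditioning on its complement gives a density bounded by $e^{D_0}$. Do the same for $\nu'_\beta$, and let $f,f'$ be the resulting densities in Lemma~\ref{lem:mix}. We have $\mathcal L\ge0$ and $ff'\ge1-|f-1|-|f'-1|$, so
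\[
\E_{\nu_\beta\otimes\nu'_\beta}\mathcal L\ge0.99^2\int ff'\ge0.97 .
\]
Finally, $\mu_1(\pi)=\mu_0(\pi)\,b^{-1}\sum_\beta\E_{\nu_\beta\otimes\nu'_\beta}\mathcal L$. The total variation distance between the two transcript laws is therefore
\[
\sum_\pi\big(\mu_0(\pi)-\mu_1(\pi)\big)_+\le0.01+0.03 .
\]
This holds for every choice of coins. A correct protocol distinguishes $\mu_0$ from $\mu_1$ with advantage $1/3-o(1)$, which is a contradiction. \hfill$\square$

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}
In this appendix, $\poly$ means $(mq)^{O(1)}$ with an absolute exponent. Consider a maximization problem built from an instance of $\Orb$. Call it \emph{separating} if its value is at least $\vartheta+\gamma$ on YES instances and at most $\vartheta$ on NO instances, where $\vartheta$ and $\gamma\ge1/\poly$ do not depend on the instance. We pass through a bounded number of separating problems and drop additive constants along the way.

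\begin{fact}[Penalties]\label{fact:pen}
Let $\mathcal X$ be compact with diameter at most $\Lambda$, and let $F$ be $\Lambda$-Lipschitz on $\mathcal X$. Let $H\ge0$ be continuous with nonempty zero set $\mathcal S$, and suppose that $\dist(x,\mathcal S)\le\Lambda H(x)^{1/4}$. Then, for $\rho>0$,
\[
0\le\max_{\mathcal X}(F-\rho H)-\max_{\mathcal S}F\le\Lambda^{5/2}\rho^{-1/4}.
\]
\end{fact}
\begin{IEEEproof}
At a maximizer $x$ of $F-\rho H$, we have $\rho H(x)\le F(x)-\max_{\mathcal S}F\le\Lambda^2$. Hence $F(x)-\max_{\mathcal S}F\le\Lambda\,\dist(x,\mathcal S)\le\Lambda^2(\Lambda^2/\rho)^{1/4}$.
\end{IEEEproof}

If $\Lambda=\poly$ and $\max_{\mathcal S}F$ is separating, then the penalized problem is separating for some $\rho=\poly$. An error bound $\dist(x,\mathcal S)\le\poly\cdot H^{1/2}$ also suffices, because the diameter is $\poly$.

\subsection{A Chain of Choices}
Put $N=nb$. The block-diagonal matrix $\bigoplus_\beta(B^\beta_{w'})^\T A^\beta_w$ on $\R^N$ factors as
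\[
g_{L,a_L}\cdots g_{1,a_1},\qquad a_1,\dots,a_L\in[q].
\]
Here $a_t$ selects one tensor factor of one letter of $w$ or $w'$. The private matrices are absorbed into the adjacent gates. All $g_{t,a}$ are orthogonal. Alice knows those with $t\le L/2$, and Bob knows the others. Let $\mathcal E\subset\R^N$ be spanned by the $b$ copies of $e_1$. The compression of the product to $\mathcal E$ is diagonal, with entries $\langle A^\beta_we_1,B^\beta_{w'}e_1\rangle$.

Call $v=(v^1,\dots,v^q)\in(\R^N)^q$ \emph{pure} if only one slot $v^a$ is nonzero. Define $\mathrm{in}(v)=\sum_av^a$ and $\mathrm{out}_t(v)=\sum_ag_{t,a}v^a$. For $p\in\{1,2\}$, maximize
\begin{equation}\label{eq:chain}
\langle e,\mathrm{in}(v_1)\rangle^p+\sum_{t=1}^{L-1}\langle\mathrm{out}_t(v_t),\mathrm{in}(v_{t+1})\rangle^p+\langle\mathrm{out}_L(v_L),e'\rangle^p
\end{equation}
over unit vectors $e,e'\in\mathcal E$ and pure unit vectors $v_1,\dots,v_L$.

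On a YES instance, following the good pair of words gives at least $L+1-8/n$. On a NO instance, the lines through $g_{L,a_L}\cdots g_{1,a_1}e$ and $e'$ always form an angle of at least $\pi/3$. By the triangle inequality for angles between lines, one of the $L+1$ pairs in \eqref{eq:chain} forms an angle of at least $\pi/(3L+3)\ge1/L$. The value is then at most $L+1-1/(3L^2)$. Since $n\ge L^3$ and $L\ge48$, problem \eqref{eq:chain} is separating.

\subsection{Enforcing Purity}
Let $\omega=e^{2\pi\mathrm i/q}$ and $y(v)=\sum_a\omega^a\|v^a\|^2$. All $q$th roots of unity but one are at angle at least $\pi/q$ from $\arg y(v)$, and $1-\cos(\pi/q)\ge2/q^2$. Hence, for some slot $a$,
\begin{equation}\label{eq:pure}
\sum_{a'\ne a}\|v^{a'}\|^2\le\frac{q^2}2\big(\|v\|^2-|y(v)|\big).
\end{equation}
We apply the following constructions to every $v_t$ and sum the penalties over $t$.

\emph{The case $p=2$.} Let $v$ range over all unit vectors, with penalty $H=1-|y(v)|^2$. By \eqref{eq:pure}, its zero set consists of the pure vectors, and the distance to that set is at most $q\sqrt H$. Fact~\ref{fact:pen} applies. Next, write $y(v)=v^\T Mv+\mathrm i\,v^\T M'v$ with real diagonal $M,M'$. Introduce unit vectors $h,v',v''$, and replace $|y(v)|^2$ by $(v^\T Mv')^2+(v^\T M'v'')^2$. Apply Fact~\ref{fact:pen} again with
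\[
H=3-\langle v,h\rangle^2-\langle h,v'\rangle^2-\langle h,v''\rangle^2 .
\]
This vanishes exactly when the four vectors agree up to sign, in which case the replacement changes nothing. The distance to the zero set is $O(\sqrt H)$.

\emph{The case $p=1$.} Use a unit vector $h=(v,\zeta)\in\R^{qN}\times\mathbb C$, with $\mathbb C=\R^2$, and put $\sqrt2\,v$ into \eqref{eq:chain}. Define three real quadratic forms $\chi_j=h^\T M_jh$ by
\[
\chi_1=\|v\|^2-|\zeta|^2,\qquad\chi_2+\mathrm i\chi_3=y(v)-\zeta^2 .
\]
The symmetric matrices $M_j$ have norm at most one. Let $M_j^\pm=((\Id\pm M_j)/2)^{1/2}$ and
\[
H=3\sqrt2-\sum_{j,\pm}\|M_j^\pm h\|
=\sum_j\Big(\sqrt2-\sqrt{1+\sqrt{1-\chi_j^2}}\Big)\ge\frac18\sum_j\chi_j^2 .
\]
The penalty vanishes exactly when $\sqrt2\,v$ is a pure unit vector in some slot $a$ and $\zeta^2=\omega^a/2$.

For the error bound, let $\chi=\max_j|\chi_j|\le\sqrt{8H}$. Then $\|v\|^2=(1+\chi_1)/2$ and $\|v\|^2-|y(v)|\le3\chi$. By \eqref{eq:pure}, $v$ is within $O(q\sqrt\chi)$ of a pure vector of squared norm $1/2$, say in slot $a$. Moreover, $\zeta^2=\omega^a/2+O(q^2\chi)$, so $\zeta$ is within $O(q\sqrt\chi)$ of a square root of $\omega^a/2$. The distance to the zero set is thus $O(qH^{1/4})$, and Fact~\ref{fact:pen} applies. Finally, write each of the six norms as $\|M_j^\pm h\|=\max_{\|x\|=1}h^\T M_j^\pm x$, with a new unit vector $x$.

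In both cases we have reached a separating problem of the form
\begin{equation}\label{eq:graph}
\max_{x_i\in\R^{d_i},\ \|x_i\|=1}\ \Phi_p(x),\qquad
\Phi_p(x)=\sum_{\text{edges }(i,j)}(x_i^\T C_{ij}x_j)^p .
\end{equation}
Positive weights have been absorbed into the matrices, so $\|C_{ij}\|\le\poly$. Also $d_i\le qN+2$. The graph is simple, with $O(L)$ edges and at most $7L+2$ vertices. Add isolated vertices with $d_i=1$ until there are $m$.

Assign the vertices of step $t$ to the party who knows gate $t$, and the remaining vertices to Alice. Direct the chain edges forward. Then the owner of $i$ knows the matrix on every edge $(i,j)$.

\subsection{Constructing the Views for (H1)}\label{sec:views}
Let $\tau=1/\poly$ be small. View $i$ has $d_i$ columns. For each edge $(i,j)$, reserve $d_j$ rows. In these rows, put $\sqrt\tau\,C_{ij}^\T$ in $X_i$, put $\sqrt\tau\,\Id$ in $X_j$, and put zeros in the other views. Let $\tau G_i$ be the Gram matrix of the part of $X_i$ built so far. Give $X_i$ another $d_i$ rows, used by no other view, and fill them with $(\Id-\tau G_i)^{1/2}$. Then
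\[
X_i^\T X_i=\Id,\qquad X_i^\T X_j=\tau\,(C_{ij}+C_{ji}^\T)\quad(i\ne j),
\]
where absent edges contribute zero. The owner of $i$ can construct $X_i$ alone. There are $O(LqN)$ rows, and we add zero rows to reach $J$.

For $K=1$, the feasible outputs are the unit vectors $Q_i=x_i$. With $p=1$, the SUMCOR objective is $\tau\Phi_1$. With $p=2$, the SSQCOR objective is $\tau^2\Phi_2$. In that case $R=\Id+\tau R'$, where $R'$ has zero diagonal and norm $\poly$. Expanding the determinant gives
\[
-\det R=-1+\tau^2\Phi_2+O(\tau^3\poly).
\]
All three problems are separating once $\tau$ is a sufficiently small inverse polynomial.

\subsection{Constructing the Views for (H2)}
Start from \eqref{eq:graph} with $p=1$, and let $K=m$. The $m$ unit vectors will become the columns of one matrix.

\emph{Step 1: one column per vertex.} Let $\mathcal V=\bigoplus_i\R^{d_i}$, and define
\[
\Theta=\diag(1,\dots,K),\qquad\widehat\Theta=\bigoplus_ii\,\Id_{d_i},\qquad S=\frac{\Id+\mathbf1\mathbf1^\T}{2K+2}.
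\]
The eigenvalues of $S$ lie in $[1/(2K+2),1/2]$. Let $B$ be the operator on $\mathcal V$ with blocks $C_{ij}/S_{ij}$. For $U\in\St$ with columns $u_i\in\mathcal V$, use the penalty
\[
H=\|(\widehat\Theta U-U\Theta)S^{1/2}\|_{\rm F}^2
=\Tr(SU^\T\widehat\Theta^2U)-\Tr\big((\Theta S+S\Theta)U^\T\widehat\Theta U\big)+\Tr(S\Theta^2).
\]
It vanishes exactly when $u_i\in\R^{d_i}$ for all $i$, and then $\Tr(SU^\T BU)=\Phi_1(u)$. The squared distance to this set is at most $2\sum_i\|(\widehat\Theta-i\,\Id)u_i\|^2\le(4K+4)H$. By Fact~\ref{fact:pen}, it is a separating problem to maximize
\[
F_1(U)=\Tr(SU^\T B'U)+\Tr(S'U^\T\widehat\Theta U)
\]
over $\St$, where $B'=B-\rho_1\widehat\Theta^2$ and $S'=\rho_1(\Theta S+S\Theta)$.

\emph{Step 2: removing the weights $S$ and $S'$.} For $0<\delta\le1/K$, put
\[
\Gamma=S(\Id-S)^{-1},\qquad W=(\Id-S)\Gamma^{1/2},\qquad\Sigma=\diag(-\Gamma,\ \Id+\delta\widehat\Theta).
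\]
The operator $\Sigma$ acts on $\R^K\oplus\mathcal V$ and has spectrum in $[-1,2]$. The matrix $W$ is symmetric, with $\|W^{-1}\|\le\poly$. Let
\[
\mathcal S=\{Z\in\St:Z^\T\Sigma Z=0\}.
\]
The top $K\times K$ block of any $Z\in\mathcal S$ is invertible, because $\Sigma$ is positive definite on $\mathcal V$. The ranges of the members of $\mathcal S$ are therefore exactly those of
\[
\begin{bmatrix}\Id\\Y\end{bmatrix},\qquad Y=(\Id+\delta\widehat\Theta)^{-1/2}U\Gamma^{1/2},\quad U\in\St .
\]
The diagonal blocks of the projector $ZZ^\T$ are
\begin{align*}
(\Id+Y^\T Y)^{-1}&=\Id-S+\delta\,WU^\T\widehat\Theta UW+O(\delta^2K^2),\\
Y(\Id+Y^\T Y)^{-1}Y^\T&=USU^\T+O(\delta K).
\end{align*}
The errors are in spectral norm and have rank at most $2K$. With $M=\diag(\delta^{-1}W^{-1}S'W^{-1},\,B')$, we obtain
\[
\Tr(Z^\T MZ)=\mathrm{const}+F_1(U)+O(\delta\,\poly).
\]
The constant does not depend on the instance, and $\poly$ does not depend on $\delta$. For small $\delta=1/\poly$, maximizing $\Tr(Z^\T MZ)$ over $\mathcal S$ is separating.

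\emph{Step 3: the third view enforces $\mathcal S$.} Let $V=(\Id+\Sigma/2)^{1/2}$. For $Z\in\St$, use
\[
H=\min_{Z_3\in\St}\|VZ-Z_3\|_{\rm F}^2=\sum_j(s_j-1)^2,
\]
where $s_j\le\sqrt2$ are the singular values of $VZ$. The zero set is $\mathcal S$, and $\xi:=\|Z^\T\Sigma Z\|\le5\sqrt H$.

For the error bound, let $Z_-$ and $Z_+$ be the top and bottom blocks of $Z$. Take a polar decomposition $(\Id+\delta\widehat\Theta)^{1/2}Z_+=UP$, with $U\in\St$ and $P\succeq0$. Then $\|P^2-Z_-^\T\Gamma Z_-\|=\xi$. Replace $P$ by $(Z_-^\T\Gamma Z_-)^{1/2}$, keeping $U$ and $Z_-$ fixed. This gives $Z'$ with $Z'^\T\Sigma Z'=0$. The inequality $\|P-P'\|\le\|P^2-P'^2\|^{1/2}$ for positive semidefinite matrices shows that $\|Z'-Z\|\le\sqrt\xi$.

If $\xi<1$, then $Z'$ has full rank. Its polar factor lies in $\mathcal S$ and is a nearest point of $\St$ to $Z'$. Hence $\dist(Z,\mathcal S)\le2\sqrt{K\xi}$, a bound that is trivial for $\xi\ge1$. By Fact~\ref{fact:pen}, it is a separating problem to maximize
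\[
\Tr\big(Z^\T(M-\rho_2V^2)Z\big)+2\rho_2\Tr(Z^\T VZ_3)\qquad\text{over }Z,Z_3\in\St .
\]

\emph{Step 4: splitting $Z$.} Replace $Z$ by two copies $Z_1,Z_2\in\St$, with penalty $\|Z_1-Z_2\|_{\rm F}^2=2K-2\Tr(Z_1^\T Z_2)$. Fact~\ref{fact:pen} gives the separating objective
\begin{equation}\label{eq:three}
\Tr\big(Z_1^\T(M-\rho_2V^2+2\rho_3\Id)Z_2\big)+2\rho_2\Tr(Z_1^\T VZ_3).
\end{equation}
The inputs enter only through $B$, and they enter additively. The matrix between $Z_1$ and $Z_2$ is thus $C_{12}+C_{21}^\T$, where Alice knows $C_{12}$ and Bob knows $C_{21}$. Put $C_{13}=2\rho_2V$. Assign vertices $1,3$ to Alice and vertex $2$ to Bob. The construction of Appendix~\ref{sec:views} gives three views with $O(LqN)$ rows. Their SUMCOR objective is $\tau$ times \eqref{eq:three}, evaluated at $Q_1,Q_2,Q_3\in\St$.

\subsection{The Simulation}
Choose $C_1$ to cover the number of rows. Choose $C_0$ so that $(mq)^{-C_0}\le\gamma/4$ for each of the final problems. Alice and Bob construct their views and simulate the protocol, with Alice running the server. A node with an infeasible output replaces it by a feasible one. Alice then sends her matrices $X_iQ_i$, using $O(\log J)$ bits for each of their $O(mJ)$ entries. Bob can now evaluate the objective to within $\gamma/8$.

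The objective is at most $\vartheta$ on NO instances. On YES instances, it is at least $\vartheta+3\gamma/4$ with probability at least $2/3$. Bob compares his estimate with $\vartheta+\gamma/2$ and announces the answer. \hfill$\square$

\section{Proofs of Theorems \ref{thm:raw} and \ref{thm:exp}}\label{app:main}
When the hypotheses of Theorem~\ref{thm:orbit} and Lemma~\ref{lem:embed} hold, every protocol has cost at least
\begin{equation}\label{eq:master}
10^{-9}\,b\,n^{2-12/k}-O(mJ\log J).
\end{equation}

\subsection{Proof of Theorem \ref{thm:raw}}
Let $r$ be the largest integer with $8C_1r^22^r\le J$. Take $s=b=1$ and $k=r$. Then $q=4$, $L=2r^2$ and $n=\Theta(J/\log^2J)$. Since $r=(1-o(1))\log J$, we have $7L+2\le m\le8L$ and $mq\le\log^3J$ for large $J$. The other hypotheses are immediate. As $n^{-12/k}=2^{-12}$, the bound \eqref{eq:master} is $\Omega(J^2/\log^4J)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exp}}
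Take $k=\lceil96/\eta\rceil$ and $r=\lfloor(m-2)/(14k)\rfloor$. A large $m_0$ makes $r$ and $J$ as large as needed, and it ensures $7L+2\le m\le8L$. Also $2^r\le J^{\eta/4}$. Let $s$ be the largest integer such that
\[
4^s\le\varepsilon^{-1/(2C_0)}\qquad\text{and}\qquad2^{rs}\le J^{1-\eta/4}.
\]
Since $\varepsilon^{-1/(2C_0)}\ge\log J\ge m$, we have $s\ge1$ and $\varepsilon\le(mq)^{-C_0}$. Maximality of $s$ and the inequality $2^{4s}\ge4^{s+1}$ give
\begin{equation}\label{eq:n}
n\ge\min\{J^{1-\eta/2},\ \varepsilon^{-r/(8C_0)}\}.
\end{equation}
The second term is at least $(\log J)^{r/4}$, and $q=n^{2/r}$. For large $m_0$, each of $q$, $L$ and $\log J$ is therefore at most $n^{\eta/100}$. In particular, $n\ge L^3$, $k\le\sqrt n$, $J\le e^{n/16}$ and $C_1Lqn\le n^{1+\eta/4}\le J$.

Take $b=\lfloor J/(C_1Lqn)\rfloor\ge1$. Then \eqref{eq:master} is at least
\[
\frac{10^{-9}\,J\,n^{1-\eta/8}}{2C_1Lq}-O(J\log^2J)\ge J\,n^{1-\eta/2}.
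\]
Since $r\ge m/(16k)$, inequality \eqref{eq:n} proves the theorem with $c=1/(256kC_0)$. \hfill$\square$

\section{Proofs of Facts \ref{fact:cheap} and \ref{fact:upper}}\label{app:facts}
Let $\mathcal W=\bigoplus_i\mathcal R(X_i)$, and define the operator $\Psi z=(P_i\sum_jz_j)_{i\in[I]}$ on $\mathcal W$. It is symmetric, with $\langle z,\Psi z\rangle=\|\sum_iz_i\|^2$ and $\|\Psi\|\le I$. Applying it takes one uplink and one downlink exchange. The remaining notation is local to each proof.

\subsection{Proof of Fact \ref{fact:cheap}}
Let $M$ be symmetric on a space of dimension at most $IJ$, with eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots\ge1/2$. Let $U$ hold its top $K$ eigenvectors, and let $\Omega$ have $K$ standard Gaussian columns. With probability at least $0.9$, both $\|\Omega\|$ and $\|(U^\T\Omega)^{-1}\|$ are at most $(IJ)^{O(1)}$.

Suppose $c$ is a unit vector supported on the first $j\le K$ coordinates. Then $M^d\Omega(U^\T\Omega)^{-1}c$ has norm at least $\lambda_j^d$. Its component on eigenvalues below $\lambda_j-\delta$ has norm at most $(\lambda_j-\delta)^d(IJ)^{O(1)}$. For a suitable $d=O(\delta^{-1}\log(IJ/\delta))$, the Courant--Fischer theorem shows that the $j$th Ritz value on $\mathcal R(M^d\Omega)$ is at least $\lambda_j-2\delta$. The least singular value of $M^d\Omega$ is at least $2^{-d}(IJ)^{-O(1)}$. Rounding messages to $O(d)$ bits per scalar therefore loses at most another $\delta$.

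For MAX-VAR, take $M=(\Id+\sum_iP_i/I)/2$. For MIN-VAR, take $M=\Id-\Psi/(2I)$ on $\mathcal W$. Normalize the blocks of the resulting unit vector $z$, replacing any zero block by a feasible vector. This gives $\lambda_{\min}(R)\le\langle z,\Psi z\rangle$, while every feasible $R$ has $\lambda_{\min}(R)\ge\lambda_{\min}(\Psi)$. For two-view SUMCOR, take $M=(\Id+P_1P_2)/2$ on $\mathcal R(X_1)$ to obtain $Z_1$. The best response of node 2 has value $\sum_j\lambda_j(Z_1^\T P_2Z_1)^{1/2}$. In each case, some $\delta=(\varepsilon/(IK))^{O(1)}$ suffices, and the cost is $O(IJKd^2)$. \hfill$\square$

\subsection{Proof of Fact \ref{fact:upper}}
Let $m=I+1$ and $n=IJ$, and let $\delta$ be a small constant multiple of $\varepsilon/I^3$. Define symmetric operators $A_1,\dots,A_m$ on $\mathcal W$ by
\[
y(z)=(\langle z,A_jz\rangle)_j=\tfrac12\big(\|z_1\|^2,\dots,\|z_I\|^2,\ \langle z,\Psi z\rangle/I\big).
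\]
Let $z^\star$ be an optimal solution divided by $\sqrt I$. If $\|y(z)-y(z^\star)\|=O(\delta)$, normalizing the blocks of $z$ loses $O(I^3\delta)$ in SUMCOR. We find such a $z$ in a small subspace that can be generated without knowing $z^\star$.

For $w$ in the unit ball of $\R^m$, put
\[
M(w)=\sum_jw_jA_j-\langle w,y(z^\star)\rangle\Id,\qquad v(w)=(M(w)+\delta\,\Id)_+z^\star,
\]
where $(\cdot)_+$ is the positive part. Then $\|M(w)\|\le2$ and $\langle z^\star,M(w)z^\star\rangle=0$, so $\delta\le\|v(w)\|\le3$. The positive part is $1$-Lipschitz in Frobenius norm, so $v$ is $2\sqrt n$-Lipschitz.

Let $\Omega$ have $2m$ standard Gaussian columns in $\mathcal W$. With probability at least $0.99$, $\|\Omega\|\le\rho:=10\sqrt{2mn}$. Set $c(w)=\Omega^\T v(w)$ and $\xi=\delta^2/(2400\rho\sqrt n)$. For fixed $w$, we have $\Pr[\|c(w)\|\le2\xi]\le(2\xi/\delta)^{2m}$. Take a union bound over a $\xi/(2\rho\sqrt n)$-net. With probability at least $0.98$, both $\|\Omega\|\le\rho$ and $\min_w\|c(w)\|\ge\xi$ hold.

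Let $T_d$ be the Chebyshev polynomial of degree $d$, and define
\[
z(w)=T_d\big(M(w)+(1+2\delta)\Id\big)\,\Omega\,c(w).
\]
Its component on eigenvalues of $M(w)$ below $-2\delta$ has norm at most $\rho\|c(w)\|$. The vector $v(w)$ lies on eigenvalues above $-\delta$, and $\langle v(w),\Omega c(w)\rangle=\|c(w)\|^2$. Hence $\|z(w)\|\ge T_d(1+\delta)\,\xi\|c(w)\|/3$. For a suitable $d=O(\delta^{-1/2}\log(n/\delta))$, the continuous unit vector $\hat z(w)=z(w)/\|z(w)\|$ therefore satisfies
\[
\langle w,g(w)\rangle=\langle\hat z(w),M(w)\hat z(w)\rangle\ge-3\delta,\qquad g(w):=y(\hat z(w))-y(z^\star).
\]
By Brouwer's theorem, the map that projects $w-g(w)$ onto the unit ball has a fixed point. At that point, either $g(w)=0$, or $\|w\|=1$ and $g(w)$ is a negative multiple of $w$. In both cases $\|g(w)\|\le3\delta$.

Define $V_0=\Omega$ and $V_\alpha=\sum_{j:\alpha_j>0}A_jV_{\alpha-e_j}$ for multi-indices with $1\le|\alpha|\le d$. Then $(\sum_jw_jA_j)^t\Omega=\sum_{|\alpha|=t}w^\alpha V_\alpha$. Thus $\hat z(w)$ is a combination of the at most $2m(d+1)^m$ columns of these matrices, with coefficients of total size $m^{O(d)}$.

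The nodes run this recursion and upload rounded copies of their blocks. Errors grow by a factor of at most $m$ per level. With $O(d\log m)$ bits per scalar, every such combination is accurate to $\delta$, both at the nodes and at the server. Among the combinations whose blocks all have norm at least $1/(2\sqrt I)$, the server selects the best after normalization. It broadcasts the rounded coefficients. The total cost is $O(IJ\,m(d+1)^m\,d\log m)=J(I\log J/\varepsilon)^{O(I)}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{kett} J.~R. Kettenring, ``Canonical analysis of several sets of variables,'' \emph{Biometrika}, vol.~58, 1971.
\bibitem{sf} S.~Shrestha and X.~Fu, ``Communication-efficient federated linear and deep generalized canonical correlation analysis,'' arXiv:2109.12400.
\bibitem{fu19} X.~Fu \emph{et al.}, ``Efficient and distributed generalized canonical correlation analysis for big multiview data,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~31, 2019.
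\bibitem{kan} C.~I. Kanatsoulis, X.~Fu, N.~D. Sidiropoulos, and M.~Hong, ``Structured SUMCOR multiview canonical correlation analysis for large-scale data,'' arXiv:1804.08806.
\bibitem{rup} J.~Rupnik, P.~Skraba, J.~Shawe-Taylor, and S.~Guettes, ``A comparison of relaxations of multiset canonical correlation analysis and applications,'' arXiv:1302.0974.
\bibitem{ak} D.~Alistarh and J.~H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222.
\bibitem{ghad} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146.
\bibitem{vww} S.~S. Vempala, R.~Wang, and D.~P. Woodruff, ``The communication complexity of optimization,'' arXiv:1906.05832.
\bibitem{as} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' arXiv:1506.01900.
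\bibitem{dks} Y.~Dagan, G.~Kur, and O.~Shamir, ``Space lower bounds for linear prediction in the streaming model,'' in \emph{Proc. COLT}, 2019.
\bibitem{dh} R.~Dudeja and D.~Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' arXiv:2204.07526.
\bibitem{razb} A.~A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theor. Comput. Sci.}, vol.~106, 1992.
\bibitem{kr} B.~Klartag and O.~Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{Proc. STOC}, 2011.
\bibitem{gv} W.~T. Gowers and E.~Viola, ``Interleaved group products,'' \emph{SIAM J. Comput.}, vol.~48, 2019.
\bibitem{blach} N.~M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.
\bibitem{amtw} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf, ``Private quantum channels,'' in \emph{Proc. FOCS}, 2000.
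\bibitem{nz} N.~Nisan and D.~Zuckerman, ``Randomness is linear in space,'' \emph{J. Comput. Syst. Sci.}, vol.~52, 1996.
\bibitem{glmwz} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{ksv} A.~Yu. Kitaev, A.~H. Shen, and M.~N. Vyalyi, \emph{Classical and Quantum Computation}. AMS, 2002.
\bibitem{mm} C.~Musco and C.~Musco, ``Randomized block Krylov methods for stronger and faster approximate singular value decomposition,'' in \emph{Proc. NIPS}, 2015.
\bibitem{barv} A.~I. Barvinok, ``Feasibility testing for systems of real quadratic equations,'' \emph{Discrete Comput. Geom.}, vol.~10, 1993.
\bibitem{al} A.~Agrachev and A.~Lerario, ``Systems of quadratic inequalities,'' \emph{Proc. London Math. Soc.}, vol.~105, 2012.
\end{thebibliography}
\end{document}
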